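# AFFINE REDUCTIONS OF THE THREE-INDEX TRANSPORTATION PROBLEM TO ORDINARY ONES: BOUNDS ON SIZE AND ON THE NUMBER OF CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the prices of an $n\times n\times n$ transportation problem and let its capacities be arbitrary nonnegative reals with equal totals. We consider deterministic procedures that learn about these data only by solving ordinary transportation problems, in each of which either the capacities or the prices are affine functions of the data. For suitable prices 0 and 1, such a procedure must solve $n^{1-o(1)}$ problems if their size is polynomial, and $6n$ always suffice. The lower bound persists for totally unimodular programs and for flows with gains. We also exhibit a polytope given by $4d+1$ inequalities whose totally unimodular extended formulations all have $2^{\Omega(\sqrt d)}$ variables.

**Statement of the problem.** In the three-index problem [2] a product goes from $n$ suppliers to $n$ consumers by $n$ kinds of transport. One minimizes $\sum a_{ikl}x_{ikl}$ subject to

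$$\sum_{k,l}x_{ikl}=M_i,\qquad \sum_{i,l}x_{ikl}=A_k,\qquad \sum_{i,k}x_{ikl}=T_l,\qquad x_{ikl}\ge0. \tag{1}$$

The prices are fixed. The *data* $y=(M,A,T)$ are nonnegative reals with equal totals.

For two indices, Brudno [1] showed that Lurie's method of differential rents handles all real data, including degenerate data, in a number of cycles bounded in terms of the size of the table. We ask how far such a solver reaches: can (1) be solved by rewriting it as a larger ordinary problem, or as a short sequence of them?

For affine rewritings (Definition 1) the answer is negative. One problem with variable capacities needs size $2^{n^{1-o(1)}}$, and problems of polynomial size must be solved $n^{1-o(1)}$ times. Both exponents of $n$ are exact (Theorem 4). The same argument bounds totally unimodular extended formulations (Theorem 3). The proofs start from three devices of [1]: acyclic systems of cells, small displacements of degenerate data, and distribution in a fixed order.

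Reductions of multi-index problems to flows were studied, in a more rigid sense, by Afraimovich [3]. Three-index problems are universal for linear programming [4]. Some restriction on reductions is needed, since maximum flow is P-complete [5]. Counting linear pieces, as in [6], is of little help, since a small network can already have exponentially many [7]. For capacities 0 and 1, distribution in order is equivalent to comparator circuits [8].

Fiorini and Pashkovich [9] proved exponential bounds for uncapacitated flow formulations. Bounds for arbitrary formulations, such as [10], cannot apply to a polytope with few facets, and I know of no earlier superpolynomial bound for totally unimodular formulations of such a polytope. Theorem 3 also covers differences of two such formulations in the sense of [11]. Unrestricted differences can be obtained from efficient optimization [12].

Doubling the length of the shortest circuit is an idea of Fenner, Gurjar and Thierauf [13], extended to totally unimodular faces by Gurjar, Thierauf and Vishnoi [14]. Theorem 1 carries their count of short vectors over to arbitrary linear images. The use of forests in Lemma 2 follows Karger [15]. The upper bound follows the scheme of Meyer auf der Heide [16] and Frank and Tardos [17].

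**Notation.** Logarithms are binary, and $C$ denotes absolute constants, not always the same. The number of nonzero coordinates of $u$ is $|u|$. A *circuit* of a subspace is a nonzero vector of inclusion-minimal support.

A subspace is *regular* if it is the kernel of a totally unimodular matrix. We use three standard facts about regular subspaces [18]. Their circuits are multiples of $0,\pm1$ vectors. Each of their integer vectors is a sum of such circuits without cancellation. Their matroid determines them up to the signs of the coordinates.

**Definition 1 (call, procedure).** Let the data range over a subset $Y$ of a finite-dimensional space $Z$. A *call* of size $N$ consists of a polyhedron $Q\subset\mathbb R^N$ and an affine map $c:Z\to\mathbb R^N$. Its *answer* $Q(y)$ is the face of $Q$ on which $c(y)\cdot x$ is maximal, or the empty set if there is no maximum.

A *procedure* makes finitely many calls. It chooses each call, and its final output, as an arbitrary function of the earlier answers. It has no other access to $y$. Neither the coefficients nor the computations between calls are restricted.

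**Definition 2 (types of calls).** We admit three types of polyhedra.

I. $Q$ is given by inequalities with at most two variables each.

II. The direction space of every face of $Q$ is regular.

III. $Q=\{x: Bx=b,\ x^-\le x\le x^+\}$, where each column of $B$ has at most two nonzero entries and the bounds may be infinite.

The *weight* of a call is $\log 2N$ for type I and $(\log 2N)^2$ for types II and III.

A transportation problem with variable capacities is a call of type I, with $Q$ its polyhedron of potentials. If ties are removed by perturbing the prices, the answer names an acyclic system of cells, on which the deliveries are known affine functions of $y$. Thus deliveries may be fed into later calls.

A transportation problem with variable prices is a call of type II. So is optimization over any totally unimodular system, and over a matroid intersection polytope [14]. Type III contains flows with gains, and type I contains their uncapacitated duals.

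Fix a call. Write $U(y)$ for the direction space of $Q(y)$. The *label* of $u\in\mathbb R^N$ is the linear functional

$$\varphi(u):\ z\longmapsto (c(z)-c(0))\cdot u .$$

The call is *settled* at $y$ if $Q(y)$ is empty or $\varphi$ vanishes on $U(y)$.

**Lemma 1.** *1) Let $y'=y+\varepsilon z$, with $\varepsilon>0$ small enough. Then $Q(y')\subset Q(y)$, and if $Q(y')$ is nonempty, the labels of all vectors of $U(y')$ vanish on $z$. 2) If the call is settled at $y$, its answer is constant near $y$.*

*Proof.* The normal cones of the faces of $Q$ are closed and finite in number. For $y'$ near $y$, every such cone containing $c(y')$ therefore contains $c(y)$. This gives $Q(y')\subset Q(y)$, also when $Q(y)$ is empty. Both $c(y)$ and $c(y')$ are orthogonal to $U(y')$, and subtraction gives 1).

If $Q(y)$ is nonempty, $c(y)$ lies in the relative interior of its normal cone, which spans $U(y)^\perp$. If also $\varphi(U(y))=0$, then $c$ maps all of $Z$ into $U(y)^\perp$. So $c(y')$ stays in that relative interior for $y'$ near $y$. ∎

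The next three statements show that short circuits have few labels, although the circuits themselves may be exponentially numerous. In them $\varphi$ is any linear map.

**Lemma 2.** *Let a regular subspace of $\mathbb R^s$ have a matroid that is graphic, cographic, or of rank at most 5. Let $\ell(u)=\sum\ell_e|u_e|$, with $\ell_e\ge0$, and let $g>0$. If $\varphi$ vanishes on its integer vectors with $\ell(u)<g$, then $\varphi$ takes at most $(2s)^C$ values on its integer vectors with $\ell(u)<4g$.*

*Proof.* Such a vector is a sum of $0,\pm1$ circuits without cancellation, and at most three of them have nonzero labels. So it suffices to count labels of these circuits. In rank at most 5 a circuit has at most six elements, and we are done.

In the graphic case the vectors are circulations. Two paths of length less than $g/2$ with the same ends have the same label. A cycle of length less than $4g$ can be cut into at most 16 pieces, each a single edge or such a path. Its label is determined by these edges and the ends of these paths.

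In the cographic case the circuits are cuts $\partial S$ of a graph. The label of $\partial S$ is $\psi(S)=\sum_{v\in S}\psi_v$, where $\psi_v$ is the label of $\partial\{v\}$. Call $S$ *null* if $\psi(S)=0$. The null sets include the whole vertex set and are closed under complements and disjoint unions.

For a family with these properties, Goemans and Williamson [19] prove the following. Suppose $x\ge0$ and $x(\partial S)\ge1$ for all non-null $S$. Then for any edge costs $w\ge0$ some forest of cost at most $2w\cdot x$ meets all these cuts.

Take $x=\ell/g$. By the separation theorem and Carathéodory's theorem, there is a distribution on at most $s+1$ such forests under which each edge $e$ has probability at most $2\ell_e/g$. A cut $\partial S$ of length less than $4g$ therefore meets one of the forests, $F$, in fewer than 8 edges. Every component of $F$ is null. Hence $\psi(S)$ is a signed sum, over the edges of $F\cap\partial S$, of the values of $\psi$ on the subtrees that these edges cut off. There are at most $(2s)^C$ such sums. ∎

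**Theorem 1.** *Let $U\subset\mathbb R^N$ be regular, and let $\varphi$ vanish on all $u\in U$ with $|u|<g$. Then $\varphi$ takes at most $(2N)^C$ values on the integer vectors of $U$ with $\|u\|_1<2g$.*

*Proof.* As before, it suffices to consider $0,\pm1$ circuits.

We use Seymour's theorem [20] in the tree form of Dinitz and Kortsarz [21]. The matroid of $U$ is assembled from regular matroids, called *blocks*, of total size at most $(2N)^C$, placed at the nodes of a tree. Each block is graphic, cographic, or of rank at most 5. Nonadjacent blocks are disjoint. Adjacent blocks share nothing, or one element, or three elements forming a circuit in both. We call the shared elements *auxiliary* and the other $N$ elements *original*. The binary cycles of the matroid are the symmetric differences of cycles of the blocks in which all auxiliary elements cancel.

These sums preserve total unimodularity [18]. Gluing representations of the blocks along their shared elements, we obtain real vectors $a_e$ for all elements, such that $U$ is the space of dependencies among the original ones.

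Let $u$ be a circuit, and express its support through cycles of the blocks. If two or three elements of a shared triple are used, add the triple to both cycles. Now each tree edge carries at most one element. Split the cycles into disjoint circuits, and link two circuits when they share an element. A linked component has at most one circuit in each block, and its original elements form a cycle inside the support of $u$. So one component gives the whole support. Choosing signs along the tree, we obtain
$$u=\sum_\tau u_\tau,$$
where $\tau$ runs over a subtree, $u_\tau$ is a $0,\pm1$ circuit of block $\tau$, and neighbours share exactly one element, which cancels.

Root this subtree and process it from the leaves. Mark a node if it and its descendants not cut off by earlier marks hold at least $g/2$ original elements of $u$. At most three nodes are marked in this way. Mark also the root and all lowest common ancestors of marked nodes, making at most seven in all. Each component of unmarked nodes holds fewer than $g/2$ original elements of $u$. It adjoins one marked node above and at most one below.

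We use the following observation. If $x$ is an integer vector on the original elements with $\|x\|_1<g/2$, then $\sum x_ea_e$ determines $\varphi(x)$. Indeed, two such vectors with the same sum differ by a vector of $U$ with support smaller than $g$.

At most six components have a marked node below. For the part $x$ of $u$ in such a component, $\sum x_ea_e$ is a signed sum of two auxiliary vectors. So $\varphi(x)$ has polynomially many possible values.

To treat the other components, call an auxiliary element $e$ *light* if $a_e=\sum x_fa_f$ for some $x$ as in the observation. Give it the label $\varphi(x)$, and let $\ell_e$ be the least possible $\|x\|_1$. Give original elements length 1. The original and light elements of any block satisfy the hypothesis of Lemma 2: an integer dependency among them of length less than $g$ expands into a vector of $U$ with the same label and support smaller than $g$.

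A component with no marked node below hangs from a marked node by a light element. That element has the label of the component, with the appropriate sign, and its length is at most the number of original elements of $u$ there.

For a marked node $\tau$, remove from $u_\tau$ the at most six elements that lead towards other marked nodes. The resulting vector $v_\tau$ has length less than $2g$. Its label accounts for $\tau$ and for all components hanging from it. There are polynomially many choices of $\tau$ and of the removed elements with their signs. Two vectors $v_\tau$ with the same choice differ by a dependency of the block of length less than $4g$. By Lemma 2, their labels take polynomially many values.

Thus $\varphi(u)$ is a sum of at most 13 terms from a fixed set of polynomial size. ∎

**Lemma 3.** *Let $B$ have at most $N$ columns, each with at most two nonzero entries. Let $\varphi$ vanish on all $u\in\ker B$ with $|u|<g$. Then the labels of the circuits of $\ker B$ with $|u|<2g$ lie in a union of at most $(2N)^C$ subspaces of dimension at most $C$.*

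*Proof.* For $g<12$ there are polynomially many such circuits up to scale. Let $g\ge12$, and put $R=\lfloor(g-3)/4\rfloor\ge g/8$. Regard the nonzero rows as vertices and the columns as edges or half-edges. Zero columns have label zero and may be ignored. In the support of a kernel vector no vertex has degree one.

For a vertex $z$, let $S_z$ consist of the columns all of whose ends are within distance $R$ of $z$. A breadth-first tree from $z$, with at most one further column, is a basis of $S_z$. Each fundamental circuit lies in two columns and four tree paths to $z$, so it has at most $4R+2<g$ elements. Hence $\varphi$ vanishes on all dependencies in $S_z$. Consequently there are vectors $\psi_{zv}$ with
$$\varphi(x)=\sum_v (Bx)_v\,\psi_{zv}\qquad\text{for all $x$ supported on }S_z. \tag{2}$$

The support of a circuit $u$ is connected and has at most one more column than it has vertices. So the number of half-edges plus $\sum_v(\deg v-2)$ is at most 2. If $|u|<2g$, the support can therefore be cut into boundedly many half-edges and paths of at most $R$ edges, with all inner vertices of degree two.

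Let $x$ be the part of $u$ on one piece, and let $z$ be an end of that piece. Then $Bx$ vanishes except at the ends. By (2), $\varphi(u)$ lies in the span of boundedly many of the at most $(2N)^2$ vectors $\psi_{zv}$. ∎

**Definition 3 (test system).** Let $E_0$ and $E_1\ne\emptyset$ be finite subsets of $Z$, with the sum of $E_0$ interior to $Y$. Let $K$ be the cone generated by $E_0\cup E_1$. The members of $E_1$ are called *tests*. The pair is a *test system of density $\delta$ and depth $d$* if:

a) every nonzero linear functional that vanishes on $E_0$ is nonzero on at least $\delta|E_1|$ tests;

b) for any $d$ or fewer tests, some nonzero functional is nonnegative on $K$ and vanishes on these tests and on $E_0$.

**Algorithm B1 (settling a call).** We are given a call, an open set $O$ and a point $y\in O$. To *displace* $y$ along $z$ means to replace it by $y+\varepsilon z\in O$, with $\varepsilon$ as in Lemma 1. The algorithm stops as soon as the call is settled.

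1⁰. Displace $y$ along each member of $E_0$. From now on all labels of $U(y)$ vanish on $E_0$.

2⁰ (type I). The space $U(y)$ is defined by the homogeneous equations of the inequalities tight on $Q(y)$. Join two variables when they occur in one of these equations. Each connected component supports at most one solution up to scale, and these solutions form a basis of $U(y)$. Displace $y$ along a test on which as many of their labels as possible are nonzero. Repeat.

3⁰ (types II and III). Let $g$ be the least $|u|$ over $u\in U(y)$ with $\varphi(u)\ne0$. For type II, take the lines spanned by the labels in Theorem 1. For type III, $U(y)$ is the kernel of a set of columns of $B$; take the subspaces of Lemma 3, intersected with the annihilator of $E_0$. Displace $y$ along a smallest set of tests such that no nonzero member of any of these subspaces vanishes on all of them. Repeat.

**Lemma 4.** *Algorithm B1 settles a call of weight $w$ using at most $Cw/\delta$ tests.*

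*Proof.* In 2⁰, let $s\le N$ basis vectors have nonzero labels. By a) and averaging, at least $\delta s$ of these labels are nonzero on the chosen test $z$. After the displacement components can only merge, so the new basis vectors are combinations of disjoint groups of old ones. Their labels vanish on $z$.

A group with nonzero label thus contains either at least two of the $s$ vectors, or exactly one, whose label vanishes on $z$. So the new value of $s$ is at most $(1-\delta/2)s$. After $O(\delta^{-1}\log 2N)$ steps, $s=0$.

In 3⁰, give a subspace of dimension $j$ the mass $2^j-1$. Intersecting a nonzero subspace with the annihilator of a random test lowers its dimension with probability at least $\delta$, and this at least halves its mass. So some test multiplies the total mass by at most $1-\delta/2$. Hence $O(\delta^{-1}\log 2N)$ tests suffice for one execution of 3⁰.

Suppose the call is still unsettled after this execution. Let $U'\subset U$ be the new and old spaces, and let $u\in U'$ have nonzero label and least $|u|$. It is a circuit of $U'$, since otherwise it would be a sum of vectors of smaller support. For type II it can be scaled to a $0,\pm1$ vector of $U$. For type III it is a circuit of $U$.

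If $|u|<2g$, its label lies in one of the subspaces and vanishes on the chosen tests, which is impossible. So $g$ at least doubles. Since $g\le N$, step 3⁰ is executed at most $\log 2N$ times. ∎

**Theorem 2.** *Given a test system of density $\delta$ and depth $d$, every procedure with calls of types I–III that decides whether $y\in K$ makes, on some data, calls of total weight at least $\delta d/C$.*

*Proof.* Suppose the total weight is always less than $\delta d/C$, with $C$ from Lemma 4. Start with $y$ equal to the sum of $E_0$ and with $O$ the interior of $Y$. Apply B1 to the first call. By Lemma 1, we may shrink $O$ to a neighbourhood of the new point on which the answer is constant. The second call is then the same throughout $O$, and we treat it in the same way, and so on.

When the procedure ends, its output is constant on a neighbourhood of the final point $y$. By Lemma 4, $y$ is a nonnegative combination of $E_0$ and at most $d$ tests. So $y\in K$. By b), some nonzero functional is nonnegative on $K$ and zero at $y$. Hence the neighbourhood also contains points outside $K$, a contradiction. ∎

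Our test systems come from polynomials, as in the classical construction of neighbourly polytopes. Let $V$ be the space of real polynomials in $r$ variables with degree at most $2D$ in each, and let $G=\{1,\dots,4D\}^r$. We need two facts.

(P1) A nonzero $p\in V$ is nonzero on at least $2^{-r}|G|$ points of $G$. This follows by induction on $r$.

(P2) Any $D^r$ or fewer points are zeros of some nonzero, everywhere nonnegative $p\in V$. Indeed, since $(D+1)^r>D^r$, some nonzero $q$ of degree at most $D$ in each variable vanishes on them. Take $p=q^2$.

**Theorem 3.** *Let $P_d\subset\mathbb R^{2d+1}$ be the polytope of univariate polynomials of degree at most $2d$ satisfying*
$$p(1)\ge0,\ \dots,\ p(4d)\ge0,\qquad p(1)+\dots+p(4d)\le1 .$$
*Suppose that $P_d$, or its Minkowski sum with some polytope, is an affine image of a polyhedron $Q\subset\mathbb R^N$. Then $N\ge2^{\Omega(d)}$ if $Q$ is of type I, and $N\ge2^{\Omega(\sqrt d)}$ if $Q$ is of type II or III. The first bound is exact up to the constant in the exponent.*

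*Proof.* Take $r=1$, $D=d$, $Y=Z=V^*$ and $E_0=\emptyset$. Let the tests be the evaluations at the points of $G$. By (P1) and (P2), this is a test system of density $1/2$ and depth $d$. By Farkas' lemma, $y\in K$ exactly when the origin minimizes $y$ over $P_d$.

Let $P_d+P'=\pi(Q)$. The face of $Q$ minimizing $y\circ\pi$ determines the face of $P_d+P'$ minimizing $y$. This in turn determines the corresponding face of $P_d$, because the normal fan of a sum refines those of its summands. So one call decides whether $y\in K$, and Theorem 2 applies.

Conversely, $P_d$ has at most $2^{4d+1}$ vertices. It is therefore an affine image of the simplex $0\le x_1\le\dots\le x_N\le1$ with $N\le2^{4d+1}$. ∎

For the upper bounds we use Brudno's *distribution in order* (Algorithm A2 of [1]). Some cells of a table are circled and numbered. Each circle in turn receives the smaller of the remainders of its row and column.

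This is a call of type I. The distribution is the lexicographically greatest plan on the circles whose row and column sums do not exceed the capacities. The polytope of these plans has $0,\pm1$ edge directions, so the distribution is the unique maximizer of $\sum_j2^{-j}x^j$, where $x^j$ is the delivery at circle $j$. With a fictitious supplier and consumer, this is an ordinary transportation problem. By strict complementarity, its optimal face of potentials shows which deliveries and final remainders are positive.

One such call finds the signs of any finite list of linear forms $h(y)$. For each form use a separate circle, with row capacity $H+h(y)$ and column capacity $H$, where $H$ is a large multiple of $\sum M_i$. One call can also read many digits of a ratio.

**Algorithm B2 (reading digits).** Let a row $R$ and a column $S$ both have remainder $z\in[0,2h]$. Add rows $R',R''$ and columns $S',S''$, all of capacity $h$. Distribute in the order
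$$(R,S'),\quad (R',S),\quad (R,S''),\quad (R',S''),\quad (R'',S),\quad (R'',S').$$
Repeat with $R'',S''$ in place of $R,S$, and with $h/2$ in place of $h$.

The first two deliveries equal $\min(z,h)$. The other four are $(z-h)^+$, $(h-z)^+$, $(z-h)^+$, $(h-z)^+$. Thus the third shows whether $z>h$, and both $R''$ and $S''$ are left with $h-|z-h|\in[0,h]$. This map is an isometry on each half of $[0,2h]$. For $h>0$, it follows that $P$ repetitions locate the initial ratio $z/h$ to within $2^{-P}$.

**Theorem 4.** *1) For every sufficiently large $n$ there are prices $a_{ikl}\in\{0,1\}$ with the following property. Every procedure with calls of types I–III that finds an optimal basis of (1) for all real data, or merely decides whether the least cost is zero, makes on some data calls of total weight at least*
$$n\cdot2^{-C\sqrt{\log n}} .$$
*In particular, it needs $n^{1-o(1)}$ calls if their size is polynomial. A single call needs size $2^{n^{1-o(1)}}$ for type I, and $2^{n^{1/2-o(1)}}$ for types II and III.*

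*2) For any prices, some procedure finds an optimal basis of (1) by at most $6n$ distributions in order, each on a table with $O(n^4)$ rows and columns. One distribution on a table of size $2^{O(n\log n)}$ also suffices.*

*Proof.* 1) Once an optimal basis is known, one call of constant size shows whether the cost is zero. So we treat the decision problem.

Let $\Delta_i$ be the forward difference in the $i$-th variable, and $e_i$ the $i$-th unit vector. Let $J\subset V^*$ consist of $0$ and the functionals
$$p\mapsto\pm\Delta_i^jp(t),\qquad 1\le i\le r,\quad 0\le j\le2D,\quad t,\ t+je_i\in G .$$
Then $|J|\le7rD(4D)^r$. Write $[t]\in J$ for evaluation at $t$.

Let all three indices of (1) run over $J$. Let $Z$ be the space of triples $(M,A,T)$ with equal totals, and $Y$ its nonnegative part. Identify each cell with the data of a unit delivery in it, and put
$$E_0=\{(a,b,c)\in J^3: a+b+c=0\},\qquad E_1=\{([t],0,0):t\in G\}.$$
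Give these cells price 0 and all others price 1. The least cost is then zero exactly on $K$. Every index occurs in every position in $E_0$, so the sum of $E_0$ is interior to $Y$.

A functional on $Z$ has values of the form $\alpha(a)+\beta(b)+\gamma(c)$ on the cells. Suppose it vanishes on $E_0$. Adding constants with sum zero, we may assume $\alpha(0)=\beta(0)=\gamma(0)=0$. The cells $(a,-a,0)$, $(a,0,-a)$ and $(0,a,-a)$ give $\alpha=\beta=\gamma$ and $\alpha(-a)=-\alpha(a)$. Consequently $\alpha(b-a)=\alpha(b)-\alpha(a)$ whenever $a,b,b-a\in J$.

Define $p(t)=\alpha([t])$ on $G$. By induction on $j\le2D+1$, the value of $\alpha$ on the $j$-th difference functional at $t$ is $\Delta_i^jp(t)$, whenever $t,\ t+je_i\in G$. For $j=2D+1$ that functional is $0$. Hence $p$ agrees on $G$ with a member of $V$, and $\alpha(a)=a(p)$ for all $a\in J$.

Conversely, every $p\in V$ defines in this way a functional that vanishes on $E_0$ and has value $p(t)$ on the test $([t],0,0)$. By (P1) and (P2), we have a test system of density $2^{-r}$ and depth $D^r$.

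Take $r=\lfloor\sqrt{\log n}\rfloor$, and let $D$ be the largest integer with $7r4^rD^{r+1}\le n$. Then
$$2^{-r}D^r\ \ge\ 4^{-r}\Bigl(\frac{n}{7r4^r}\Bigr)^{r/(r+1)}\ \ge\ n\cdot2^{-C\sqrt{\log n}} .$$
Extend the table to order $n$ with prices 1, and consider only data that vanish on the added indices. Theorem 2 gives the claim.

2) Put $\nu=3n$. By Cramer's rule and Hadamard's inequality, every coordinate of every basic solution of (1) is a fixed multiple of a linear form in $y$ with integer coefficients of absolute value at most $2^\nu$. There are $2^{O(n\log n)}$ such forms. Their signs show which bases are feasible, and dual feasibility does not depend on $y$. So these signs determine an optimal basis, which proves the statement about one distribution.

To use small tables, let the forms whose signs are still unknown have rank $\kappa$. Choose a basis $h_1,\dots,h_\kappa$ among them, and put $w_i=h_i(y)$. Each of these forms is a positive multiple of $b\cdot w$ for an integer vector $b$ with $\|b\|_\infty\le L=\nu!\,2^{\nu^2}$.

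One call finds the signs of all $w_i$ and $w_i\pm w_j$. After it, $\rho=\|w\|_\infty$ is a known linear form. If $\rho=0$, all remaining signs are zero.

Otherwise a second call applies B2 to every $z=w_i+\rho$, with $h=\rho$. It yields a known vector $w'$ with $\|w/\rho-w'\|_\infty\le\eta=2^{-P}$. Choose $P=O(\nu^3)$ so that $2\nu\,\nu!\,L^\nu\eta<1$. The table has $O(\nu^4)$ rows and columns.

If $|b\cdot w'|>\kappa L\eta$, the sign of $b\cdot w$ is now known. All remaining $b$ satisfy $|b\cdot w|\le2\kappa L\eta\rho$. If $\kappa$ of them were linearly independent, Cramer's rule would give
$$\rho\le2\kappa\,\kappa!\,L^\kappa\eta\rho<\rho.$$
So two calls lower the rank, and $2\nu=6n$ calls suffice. ∎

The lower bounds concern exact answers on data of unbounded precision. This is necessary, since B2 reads data of bounded length in one call. They do not cover calls in which both the prices and the capacities depend on the data. I do not know whether $\sqrt d$ in Theorem 3 can be replaced by $d$.

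**Example.** Table 1 shows three repetitions of B2 for $z=13$, $h=8$. The deciding deliveries are in bold type.

**Table 1**

| $h$ | $z$ | Deliveries in order | New remainder |
|---|---|---|---|
| 8 | 13 | 8, 8, **5**, 0, 5, 0 | 3 |
| 4 | 3 | 3, 3, **0**, 1, 0, 1 | 3 |
| 2 | 3 | 2, 2, **1**, 0, 1, 0 | 1 |

The procedure learns the pattern "positive, zero, positive". Working backwards from the interval $[0,2]$ for the last remainder, it obtains $[2,4]$, then $[2,4]$, and finally $12\le z\le14$.

**References**

1. A. L. Brudno, The Lurie method of differential rents for determining an optimal transportation plan, *Dokl. Akad. Nauk SSSR* (1960).
2. K. B. Haley, *Oper. Res.* **10** (1962).
3. L. G. Afraimovich, *Autom. Remote Control* **74** (2013).
4. J. A. De Loera, S. Onn, *SIAM J. Optim.* **17** (2006).
5. L. M. Goldschlager, R. A. Shaw, J. Staples, *Theoret. Comput. Sci.* **21** (1982).
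6. K. Mulmuley, *SIAM J. Comput.* **28** (1999).
7. N. Zadeh, *Math. Program.* **5** (1973).
8. S. A. Cook, Y. Filmus, D. T. M. Lê, arXiv:1208.2721.
9. S. Fiorini, K. Pashkovich, *Math. Program.* **153** (2015).
10. T. Rothvoss, *J. ACM* **64** (2017).
11. C. Hertrich, G. Loho, arXiv:2411.03006.
12. *Virtual extended formulations from efficient optimization*, arXiv:2612.21167.
13. S. Fenner, R. Gurjar, T. Thierauf, arXiv:1601.06319.
14. R. Gurjar, T. Thierauf, N. K. Vishnoi, Isolating a vertex via lattices: polytopes with totally unimodular faces, *SIAM J. Comput.* **50** (2021).
15. D. R. Karger, *J. ACM* **47** (2000).
16. F. Meyer auf der Heide, *J. ACM* **31** (1984).
17. A. Frank, É. Tardos, *Combinatorica* **7** (1987).
18. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986, Chs. 19–21; J. Oxley, *Matroid Theory*, 2nd ed., Oxford, 2011.
19. M. X. Goemans, D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* **24** (1995).
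20. P. D. Seymour, Decomposition of regular matroids, *J. Combin. Theory Ser. B* **28** (1980).
21. M. Dinitz, G. Kortsarz, Matroid secretary for regular and decomposable matroids, *SIAM J. Comput.* **43** (2014).
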